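# On Level-by-Level Convergence for Modal Logic with Counting: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Schwarzentruber showed that every formula of the modal logic with counting $K^\#$ has a limit probability on trees when the branching factor is sent to infinity one level at a time. We give a short proof that uses no normal form and cites no limit theorem of probability. We also simplify their proof that counting the tree models of a formula, for a given branching factor, is in #PSPACE.

## 1 Introduction

The logic $K^\#$ compares numbers of successors by linear inequalities such as $\#p\ge \#q+2$. It captures graph neural networks with truncated ReLU [1, 9]. The proportion of trees satisfying a formula therefore measures how often such a network accepts.

Ghosh and Schwarzentruber [5] observed that this proportion may oscillate as the branching factor $n$ grows. They introduced a variant $\mu'_n(\varphi)$, in which the root has $n$ successors and the lower levels have already been taken to the limit. They proved that this variant always converges.

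We prove their theorem from one observation. Group the successors by *type*, that is, by the subformulas they satisfy. A type of probability $\pi_t$ occurs about $n\pi_t+\sqrt n\,x_t$ times. Now freeze the deviations $x_t$ and let $n$ grow. For almost every choice of deviations, each linear inequality is eventually true or eventually false. Hence so is the whole formula, whatever its Boolean structure. It remains to integrate over the deviations.

- *Convergence.* We reprove [5, Theorem 28] for all $K^\#$-formulas (Theorem 3). The only tool beyond calculus is dominated convergence. Figure 1 compares the two proofs.
- *Counting models.* We reprove the #PSPACE bound [5, Theorem 12] with an algorithm that guesses nothing but the tree (Theorem 1). We do not revisit the other complexity bounds of [5].

| Task | In [5] | Here |
|---|---|---|
| Boolean structure | normal form with mutually exclusive systems | no rewriting |
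| Dependent subformulas | covariance matrix, possibly singular | count types instead |
| Asymptotics | Cramér–Wold, multivariate central limit theorem | one sum of logarithms |
| Passing to the limit | cases on the vector of means, Portmanteau theorem | dominated convergence |

**Figure 1.** Ingredients of the two convergence proofs.

**Outline.** Section 2 credits earlier work and Section 3 fixes notation. Section 4 treats the counting problem. Section 5, which does not depend on Section 4, proves convergence. Section 6 lists two questions.

## 2 Related Work

The closest work is [5], which contains the only proofs of these two theorems that we know. We borrow local evaluation and types from its counting algorithm.

Its convergence proof leaves two points open. First, the case analysis omits systems in which some inequalities have mean zero and the others have positive mean; these appear only in an example. Second, the Portmanteau step can give the wrong value when an inequality has variance zero. Both points can be repaired by adding cases. Neither needs separate treatment below (see Examples 8 and 9).

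Limit laws in logic begin with the 0-1 law for first-order logic [2, 6]. For comparisons of cardinalities, Fayolle, Grumbach and Tollu [3] proved a limit law for a fragment of first-order logic with Rescher quantifiers, using enumeration and complex analysis.

The analytic ideas we use are classical. Comparing a probability with the central one through consecutive ratios is de Moivre's method (see [4, Chapter VII]). Writing a multinomial law as a product of Poisson weights is standard [8], and so is replacing lattice sums by integrals. Much sharper local estimates are known [10]. We prove the little that we need. Our contribution is to combine it with the pointwise stabilisation of truth values (Fact 5).

The class #PSPACE was studied by Ladner [7]. Torfah and Zimmermann [11, Theorem 4] count word models of temporal formulas by guessing one letter at a time while maintaining the set of true subformulas. Section 4 applies that idea to trees.

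## 3 Background and Preliminaries

### 3.1 Syntax

Fix a finite set $\mathcal P$ of propositions. Formulas and expressions of $K^\#$ are given by
$$\varphi ::= p\mid\neg\varphi\mid\varphi\vee\varphi\mid \xi\ge0,\qquad\qquad \xi ::= c\mid 1_\varphi\mid\#\varphi\mid\xi+\xi\mid c\times\xi,$$
with $p\in\mathcal P$ and $c\in\mathbb Z$. Other connectives and comparisons are abbreviations.

The modal depth $md(\varphi)$ is the nesting depth of $\#$. The set $\mathsf{Dsf}(\varphi)$ of *direct subformulas* consists of those $\psi$ such that $\#\psi$ occurs in $\varphi$ outside the scope of any other $\#$. They have smaller modal depth than $\varphi$.

### 3.2 Truth Conditions

Formulas are evaluated at the vertices of a finite directed graph in which each vertex carries a valuation $\nu\subseteq\mathcal P$. The expression $1_\psi$ equals $1$ if $\psi$ holds at the current vertex and $0$ otherwise. The expression $\#\psi$ is the number of successors at which $\psi$ holds. The other clauses are the usual ones.

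Let $\mathsf{counter}$ be an integer-valued function defined at least on $\mathsf{Dsf}(\varphi)$. We write $(\nu,\mathsf{counter})\models_L\varphi$ if $\varphi$ evaluates to true when each outermost $\#\psi$ is read as $\mathsf{counter}(\psi)$ and the remaining propositions are read in $\nu$. For the actual valuation and successor counts of a vertex, this is truth at that vertex.

## 4 Complexity of Counting Models

Let $\mathcal T_{n,d}$ be the set of assignments of valuations to the vertices of the complete $n$-ary tree of depth $d$. Let $\mathcal T^\varphi_{n,d}$ consist of those whose root satisfies $\varphi$. Given $\varphi$ and $n$, the problem COUNTING-TREE asks for $|\mathcal T^\varphi_{n,md(\varphi)}|$, where $\mathcal P$ is the set of propositions of $\varphi$. A function is in #PSPACE if it counts the accepting executions of a nondeterministic polynomial-space machine that always halts.

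**Theorem 1** ([5, Theorem 12]). *COUNTING-TREE is in #PSPACE, whether $n$ is written in binary or in unary.*

**Proof.** Let $\mathsf{Sub}$ be the set of all subformulas of $\varphi$, at every depth. The machine accepts iff $\varphi\in\mathsf{explore}(md(\varphi))$.

```
explore(h):
    guess a valuation ν
    counter[ψ] := 0 for all ψ in Sub
    if h > 0, repeat n times:
        S := explore(h − 1)
        add 1 to counter[ψ] for all ψ in S
    return { ψ in Sub : (ν, counter) ⊨_L ψ }
```

There is one call per vertex, and its only guess is the valuation of that vertex. So the executions are the elements of $\mathcal T_{n,md(\varphi)}$, written in depth-first order. By induction on $h$, each call returns the subformulas true at its vertex. An execution therefore accepts iff its tree satisfies $\varphi$.

At most $md(\varphi)+1$ calls are active at once. Each stores a valuation, a subset of $\mathsf{Sub}$, and $O(|\varphi|)$ counters bounded by $n$. Deciding $\models_L$ takes time polynomial in $|\varphi|$ and $\log n$. ∎

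## 5 Results at Infinity

### 5.1 The level-by-level limit

For a finite set $\Gamma$ of formulas, a *$\Gamma$-type* is a map $V:\Gamma\to\{0,1\}$. It is described by the formula
$$descr(V)=\bigwedge_{V(\psi)=1}\psi\ \wedge\bigwedge_{V(\psi)=0}\neg\psi .$$

Let $\pi$ be a probability distribution on $\Gamma$-types. The *random $(n,\pi)$-star* has a root with a uniform valuation $\nu$, and $n$ successors whose types have law $\pi$. All these choices are independent. A formula $\varphi$ with $\mathsf{Dsf}(\varphi)\subseteq\Gamma$ *holds* in the star if $(\nu,\mathsf{counter})\models_L\varphi$, where $\mathsf{counter}(\psi)$ is the number of successors whose type maps $\psi$ to $1$.

**Definition 2.** By induction on modal depth, $\mu'_n(\varphi)$ is the probability that $\varphi$ holds in the random $(n,\pi)$-star, where $\pi$ gives each $\mathsf{Dsf}(\varphi)$-type $V$ the probability $\mu'_\infty(descr(V))$. Here $\mu'_\infty=\lim_n\mu'_n$. If $\mathsf{Dsf}(\varphi)$ is empty, the unique type has probability $1$.

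This is the definition of [5] with the joint law of the subformulas written out (see Remark 7).

**Theorem 3** ([5, Theorem 28]). *For every $K^\#$-formula $\varphi$, the sequence $\mu'_n(\varphi)$ is well defined and converges.*

The induction step is the following statement.

**Proposition 4.** *For every formula $\varphi$ and every distribution $\pi$ on $\mathsf{Dsf}(\varphi)$-types, the probability that $\varphi$ holds in the random $(n,\pi)$-star converges as $n\to\infty$.*

### 5.2 Proof of convergence

There are finitely many root valuations, so it suffices to prove Proposition 4 with $\nu$ fixed. Let $V_0,\dots,V_r$ be the types of positive probability, and let $\pi_0,\dots,\pi_r$ be their probabilities. A vector $k\in\mathbb Z^{r+1}$ of type counts determines the truth value of $\varphi$, through $\mathsf{counter}(\psi)=\sum_t V_t(\psi)\,k_t$.

For $x=(x_1,\dots,x_r)\in\mathbb R^r$, define the vector $k(n,x)$ by
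$$k_t=\lfloor n\pi_t+\sqrt n\,x_t\rfloor\quad(1\le t\le r),\qquad k_0=n-k_1-\dots-k_r .$$
With $x_0:=-(x_1+\dots+x_r)$, we have
$$|k_t-n\pi_t-\sqrt n\,x_t|\le r\qquad(0\le t\le r).\tag{1}$$
Let $\chi_n(x)\in\{0,1\}$ be the truth value of $\varphi$ at $k(n,x)$.

Call $x$ *generic* if $x_1,\dots,x_r$ are linearly independent over $\mathbb Q$. Almost every $x$ is generic, since the other points lie in countably many hyperplanes. (If $r=0$, read $\mathbb R^0$ as one generic point of measure $1$.)

**Fact 5.** *For generic $x$, the sequence $\chi_n(x)$ is eventually constant.*

**Proof.** We prove two claims by simultaneous induction on the parts of $\varphi$ that are not under a $\#$, evaluated at $k(n,x)$:

- each formula has an eventually constant truth value;
- each expression eventually equals $c+an+\sum_{t\ge1}b_tk_t$, for some fixed integers $c,a,b_t$.

Propositions, constants and the expressions $\#\psi$ satisfy the claims. Connectives, $1_\psi$, sums and multiples clearly preserve them. There remains the formula $\xi\ge0$. If all $b_t$ vanish, then $\xi$ is eventually $c+an$, whose sign stabilises. Otherwise (1) gives
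$$\xi=\alpha n+\beta\sqrt n+O(1)$$
for some real $\alpha$, where $\beta=\sum_{t\ge1}b_tx_t\ne0$ by genericity. So $\xi$ tends to $+\infty$ or to $-\infty$. ∎

Next we weigh the count vectors. For real $\lambda\ge1$, put $\ell=\lfloor\lambda\rfloor$ and
$$w_\lambda(m)=\frac{\lambda^m/m!}{\lambda^{\ell}/\ell!}$$
for integers $m\ge0$. Put $w_\lambda(m)=0$ for $m<0$.

**Fact 6.** *Write $m=\lambda+y\sqrt\lambda$. If $\lambda\to\infty$ and $y\to z\in\mathbb R$, then $w_\lambda(m)\to e^{-z^2/2}$. Moreover, we always have $w_\lambda(m)\le e^{(3-|y|)/2}$.*

**Proof.** We may assume $m\ge0$. The integer $h=|m-\ell|$ is within $1$ of $|y|\sqrt\lambda$. Since $w_\lambda(j)/w_\lambda(j-1)=\lambda/j$, walking from $\ell$ to $m$ gives
$$-\ln w_\lambda(m)=\sum_{i=1}^h|\ln(j_i/\lambda)|,$$
where $j_i=\ell+i$ if $m>\ell$, and $j_i=\ell+1-i$ if $m<\ell$. In both cases $i-1\le|j_i-\lambda|\le i$.

For the limit, $h=O(\sqrt\lambda)$. By $\ln(1+u)=u+O(u^2)$, the $i$-th term is $i/\lambda+O(1/\lambda)$, uniformly in $i$. The sum is thus $h^2/(2\lambda)+O(h/\lambda)$, which tends to $z^2/2$.

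For the bound, use $|\ln(1+u)|\ge\frac12\min(|u|,1)$. Every term with $i-1\ge\sqrt\lambda$ is then at least $1/(2\sqrt\lambda)$. There are at least $h-\sqrt\lambda-1\ge(|y|-3)\sqrt\lambda$ such terms. ∎

**Proof of Proposition 4.** Take $n$ so large that $n\pi_t\ge1$ for all $t$. A vector $k\in\mathbb N^{r+1}$ with sum $n$ has probability $n!\prod_t\pi_t^{k_t}/k_t!$. Since $\prod_t n^{k_t}=n^n$, this equals $\prod_t w_{n\pi_t}(k_t)$ up to a factor independent of $k$. Vectors with a negative entry have probability and weight $0$.

Each integer vector with sum $n$ is the value of $k(n,\cdot)$ on exactly one cube, of volume $n^{-r/2}$. The probability of $\varphi$ is therefore
$$\frac{\int_{\mathbb R^r}\chi_n(x)\,g_n(x)\,dx}{\int_{\mathbb R^r}g_n(x)\,dx},\qquad\text{where } g_n(x)=\prod_{t=0}^r w_{n\pi_t}\big(k_t(n,x)\big).\tag{2}$$

By (1), the number $y_t=(k_t-n\pi_t)/\sqrt{n\pi_t}$ tends to $x_t/\sqrt{\pi_t}$ and satisfies $|y_t|\ge|x_t|-r$. Fact 6 yields
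$$g_n(x)\to g(x):=\prod_{t=0}^r e^{-x_t^2/(2\pi_t)}\qquad\text{and}\qquad 0\le g_n(x)\le\prod_{t=0}^r e^{(3+r-|x_t|)/2}.$$
The bound is integrable and independent of $n$. By Fact 5, $\chi_n$ converges almost everywhere to some $\chi$. By dominated convergence, and because $\int g>0$, the ratio (2) tends to $\int\chi g\,\big/\int g$. ∎

**Proof of Theorem 3.** We use induction on $md(\varphi)$. At depth $0$ the sequence is constant. Otherwise the formulas $descr(V)$ in Definition 2 have smaller depth, so the numbers $\mu'_\infty(descr(V))$ exist. These formulas all have the same direct subformulas. They are thus evaluated in the same random star, where exactly one of them holds. Their probabilities sum to $1$ for every $n$, hence also in the limit. So $\pi$ is a distribution, and Proposition 4 applies. ∎

**Remark 7.** Definition 26 of [5] prescribes that a successor satisfies $\psi$ with probability $\mu'_\infty(\psi)$. The proof there also treats successors as independent, and lets a successor satisfy both $\psi$ and $\psi'$ with probability $\mu'_\infty(\psi\wedge\psi')$. Definition 2 has these properties.

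To see this, put $\pi_\Gamma(V)=\mu'_\infty(descr(V))$ for $\Gamma$-types $V$, and let $\mathsf{Dsf}(\Gamma)=\bigcup_{\psi\in\Gamma}\mathsf{Dsf}(\psi)$. Then $\pi_\Gamma$ is the limit law of the $\Gamma$-type of the root in the $(n,\pi_{\mathsf{Dsf}(\Gamma)})$-star. If $\Gamma\subseteq\Delta$, then $\mathsf{Dsf}(\Gamma)\subseteq\mathsf{Dsf}(\Delta)$, so induction on depth shows that $\pi_\Gamma$ is a marginal of $\pi_\Delta$. Now take $\Gamma=\{\psi\}$ or $\Gamma=\{\psi,\psi'\}$. In any case, Proposition 4 holds for every choice of joint law.

### 5.3 Examples

The following examples illustrate the two situations mentioned in Section 2.

**Example 8.** Consider $\#p-\#q\ge5\ \wedge\ \#p\ge2$, and let $x$ be generic. At $k(n,x)$, the second inequality is eventually true. Also $\#p-\#q=\beta(x)\sqrt n+O(1)$ for a nonzero integer linear form $\beta$. So $\chi(x)=1$ iff $\beta(x)>0$. Since $g(-x)=g(x)$, the limit probability is $1/2$. The same expansion shows that $\mu'_\infty(\#p=\#q)=0$.

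**Example 9.** Let $\varphi$ be $\#(\#p=\#q)\ge1$. By Example 8, the only type of positive probability makes $\#p=\#q$ false. Thus $\mu'_n(\varphi)=0$ for all $n$. Mean and variance both vanish here, and the Portmanteau step of [5] would return $\mathbb P(0\ge0)=1$.

This formula also refutes the conjecture closing [5, Section 6], that $\mu'_\infty(\varphi)$ is always an accumulation point of the true proportions $\mu^{\mathcal T}_n(\varphi)=|\mathcal T^\varphi_{n,md(\varphi)}|/|\mathcal T_{n,md(\varphi)}|$. In a uniform element of $\mathcal T_{n,2}$, the children of the root satisfy $\#p=\#q$ independently, each with probability $a_n=\binom{2n}{n}4^{-n}$. We have $a_1=\frac12$ and $a_{n+1}/a_n=\frac{2n+1}{2n+2}\ge\sqrt{n/(n+1)}$, so $a_n\ge1/(2\sqrt n)$. Hence
$$\mu^{\mathcal T}_n(\varphi)=1-(1-a_n)^n\to1,\qquad\text{whereas}\qquad\mu'_\infty(\varphi)=0 .$$

## 6 Open Problems

- For which formulas does $\mu^{\mathcal T}_n(\varphi)$ converge to $\mu'_\infty(\varphi)$? This holds up to modal depth $1$, where the two sequences coincide. By Example 9 it can fail at depth $2$.
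- What is the complexity of deciding whether $\mu'_\infty(\varphi)>0$?
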